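\documentclass[preprint,10pt]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\disc}{disc}

\begin{document}

\begin{frontmatter}

\title{The integrality gap of the decision path formulation for classification trees with a fixed number of features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies the master LP that Firat, Crognier, Gabor, Hurkens and Zhang solve by Column Generation to construct classification trees of depth $k$. For every fixed number $d\ge 2$ of numerical features, with all splits allowed and no bound on the number of classes, we prove that its worst-case integrality gap is $\Theta((k/\log k)^{d-1})$. With two classes, the LP can report an accuracy of $100\%$ although no tree of depth $k$ exceeds $1/2+O((\log k/k)^{d-1})$, and this order is best possible. The bounds extend to a tight trade-off when the tree may use extra levels. Finally, we add all the unlabeled-row cuts of Patel, Desaulniers and Lodi. For $d\ge 6$, they lower the exponent of the gap by at least one and at most two.
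\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

A classification tree predicts the class of an observation through a short sequence of tests, each comparing one feature with a threshold. Integer Linear Programming (ILP) is a common tool for finding the most accurate tree of a given depth. The usefulness of an ILP model depends largely on its LP relaxation, which guides the search and certifies the quality of the result.

Firat et al.\ \cite{Firat} introduced a model with one variable per root-to-leaf decision path, and solved its relaxation by Column Generation (CG). On their small instances, the LP solution was integer in $100\%$, $77\%$ and $57\%$ of the runs at depths $2$, $3$ and $4$. They read this as evidence of a strong formulation. The figures also raise the question of how fast the bound weakens with the depth $k$. Keeping only the best path of an LP solution shows that the gap is at most $2^k$. In this work we find its exact order when the number $d$ of numerical features is fixed.

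We make three contributions. First, we round any LP solution to a tree of the same depth and lose a factor $O((k/\log k)^{d-1})$ in accuracy. The tree may use any split at any node. Secondly, we construct data sets on which a loss of this order is unavoidable, even though the LP value is $100\%$. In particular, the gap is unbounded with two features, and each further feature multiplies it by a factor of order $k/\log k$. If the tree may use $h$ more levels than the LP, the worst-case ratio is
\[
\Theta\Big(\Big(1+\frac{k}{h+\log k}\Big)^{d-1}\Big),\qquad d\ge2 .
\]
A constant ratio therefore requires $\Omega(k)$ extra levels. For any fixed number of classes, the same order holds for the advantage over random guessing. Thirdly, we analyze the strengthened LP of Patel et al.\ \cite{Patel}. Its gap is $\Omega((k/\log k)^{d-3})$ for $d\ge4$ and $O((k/\log k)^{d-2})$ for $d\ge6$. All constants depend on $d$.

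Section \ref{sec:related} discusses earlier work, and Section \ref{sec:prelim} states the model. The rounding procedure is given in Section \ref{sec:upper} and the matching instances in Section \ref{sec:lower}. Section \ref{sec:cuts} treats the strengthened LP, and Section \ref{sec:concl} lists what remains open. One geometric lemma is proved in the appendix.

\section{Related work}\label{sec:related}

\paragraph{LP relaxations for classification trees}
Aghaei et al.\ \cite{Aghaei} compare the relaxations of compact ILP models and propose a stronger one based on flows. Patel et al.\ \cite{Patel} show that the row constraints of \cite{Firat} are redundant in the ILP but useful in the LP. They observe that these constraints are also valid for unlabeled points outside the data set, and they use them as cuts. Tu and Fan \cite{TuFan} obtain an integral formulation for binary features by making paths agree jointly on all their common nodes. Before reductions, it has a linking equation for each sequence of splits above a node. Our subject is the much smaller set of constraints in \cite{Firat,Patel}, for which we know of no earlier worst-case analysis.

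\paragraph{Points and boxes}
The quantity $(\log n/\log\log n)^{d-1}$ is familiar from orthogonal range searching. Chazelle \cite{Chazelle} proved a space lower bound with this factor, using boxes of equal volume whose side lengths are powers of a large base. Our instances use the same box shapes. Chan and Har-Peled \cite{CH23} proved a matching bound on point-box incidences, by a recursion with a large branching factor that ends in three-sided rectangles. Our rounding follows this plan. These results count memory cells or incidences. To bound accuracy, we need in addition a labeling that defeats every tree, LP solutions that satisfy the agreement constraints, and control of the exact depth. LP rounding for packing regions over a point set is studied in \cite{CH12,Ene}. Lemma \ref{lem:indep} is a simple statement of that kind, and we claim no novelty for it.

\paragraph{Balanced space partitions}
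A classification tree is an axis-parallel binary space partition. Disjoint rectangles in the plane have such a partition of linear size \cite{PY}, but linear size and logarithmic depth cannot always be combined \cite{Arya}. We need depth $\log_2 n$ up to a small additive term, as in the study of point location by Seidel and Adamy \cite{SA}. Our basic tool for this is the alphabetic code of Gilbert and Moore \cite{GM}.

\section{Preliminaries}\label{sec:prelim}

A data set $R$ is a finite list of rows, with repetitions allowed. Row $r$ has a feature vector $v^r\in\mathbb R^d$ and a target $t_r\in T$. A \emph{split} is a test $v_f\le\mu$, and points that pass it go left. Let $S$ be the set of splits whose threshold is a value of the tested feature in $R$. We assume $d\ge2$ and $2\le k\le|S|$. Logarithms are binary, and the constants in $O$, $\Omega$ and $\Theta$ depend on $d$ only.

\begin{definition}
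Let $l$ be a leaf of the full binary tree of depth $k$. A \emph{decision path} $p\in DP_l$ assigns distinct splits $s_p(j)\in S$ to the ancestors $j$ of $l$, and a target to $l$. The points that these splits direct to $l$ form an axis-parallel box $B_p$. The number of rows in $B_p$ that have the assigned target is $\mathrm{CP}(p)$.
\end{definition}

With its objective divided by $|R|$, the full information master LP of \cite{Firat} reads
\begin{align}
\LP_k=\max\ \ &\frac1{|R|}\sum_{p}\mathrm{CP}(p)\,x_p \notag\\
\text{subject to}\ \ &\sum_{p\in DP_l}x_p=1 &&\text{for each leaf } l,\label{eq:leaf}\\
&\sum_{p:\,v^r\in B_p}x_p=1 &&\text{for each } r\in R,\label{eq:row}\\
&\sum_{p\in DP_l:\,s_p(j)=a}x_p=\rho_{j,a} &&\text{for each leaf $l$, ancestor $j$ of $l$, and } a\in S,\label{eq:agree}
\end{align}
and $x\ge0$. We write $\LP^+_k$ for the value after adding all unlabeled-row cuts \cite{Patel}:
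\begin{equation}\label{eq:cuts}
\sum_{p:\,y\in B_p}x_p=1\qquad\text{for each } y\in\mathbb R^d .
\end{equation}

Let $\OPT_j$ be the largest fraction of rows predicted correctly by a tree of depth at most $j$ with arbitrary thresholds. Then $\OPT_k$ is the integer optimum of the model. Indeed, in any tree we can delete the splits that send all arriving rows the same way, lower the other thresholds to data values, and pad the paths with unused splits. The \emph{integrality gap} is $\LP_k/\OPT_k$. For integers $h\ge0$ we put
\[
\Gamma=\Gamma(k,h)=1+\frac{k}{h+\log k}.
\]

For a family of weighted boxes, the \emph{load} of a point is the total weight of the boxes containing it. Boxes are \emph{row-disjoint} if no row lies in two of them. A tree \emph{resolves} a box if the rows of each leaf are all inside it or all outside it. The \emph{capacity} of a tree of depth $j$ is $2^j$. The next lemma is a version of the construction in \cite{GM}.

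\begin{lemma}\label{lem:merge}
Let thresholds on one feature divide the space into slabs, grouped into runs of consecutive slabs. Suppose that run $i$ has $c_i$ slabs, each with a tree of capacity at most $u_i$, where $u_i$ is a power of two. Let $U\ge\sum_i((c_i+1)u_i-1)$ be a power of two. Then some tree of capacity at most $U$ first finds the slab and then applies its tree. In particular, trees for single slabs can be merged with at most four times their total capacity.
\end{lemma}

\begin{proof}
Represent the slabs, in order, by disjoint subintervals of $[0,U)$. Run $i$ receives $c_i$ adjacent intervals of length $u_i$, starting at the first available multiple of $u_i$. This skips at most $u_i-1$ units, so all runs fit. Now halve $[0,U)$ recursively. When both halves contain intervals, split between the corresponding slabs. A slab of run $i$ is found after at most $\log(U/u_i)$ splits.
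\end{proof}

\section{Rounding the master problem}\label{sec:upper}

\begin{theorem}\label{thm:upper}
For each $d\ge2$ there is a constant $C_d$ such that, for every data set with $d$ features, all $k\ge2$ and $h\ge0$, and every $\lambda\in[0,1/|T|]$,
\[
\LP_k-\lambda\ \le\ C_d\,\Gamma^{d-1}\,(\OPT_{k+h}-\lambda).
\]
\end{theorem}

The choice $\lambda=0$ compares accuracies, and $\lambda=1/|T|$ compares advantages over random guessing. Define the \emph{gain} of a set $B\subseteq\mathbb R^d$ by
\[
g(B)=\frac1{|R|}\max_{t\in T}\sum_{r:\,v^r\in B}\big(\mathbf 1[t_r=t]-\lambda\big).
\]
The gain depends only on the rows in $B$. It is nonnegative, by averaging over $t$, and subadditive on disjoint unions. By (\ref{eq:row}), an LP solution of value $z$ satisfies $z-\lambda\le\sum_p x_p\,g(B_p)$. A tree with optimal leaf targets has accuracy $\lambda$ plus the total gain of its leaves. Consequently:
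\begin{quote}
$(*)$\quad If a tree of capacity at most $2^j$ resolves row-disjoint boxes of total gain $G$, then $\OPT_j-\lambda\ge G$.
\end{quote}

\subsection{Reducing the number of thresholds}

We first remove the dependence on the number of rows. Let $K=2d(k+2)+3$.

\begin{lemma}\label{lem:sparse}
Let $x$ be a rational LP solution of value $z$. One can apply a nondecreasing map into $\{0,\dots,2^K-1\}$ to each feature, and find boxes $B$ in the resulting grid with positive rational weights $w_B$, such that
\[
\sum_B w_B\le2^k,\qquad \sum_B w_B\,g(B)\ge z-\lambda,
\]
and each row has load at most $d+1$. If $x$ satisfies (\ref{eq:cuts}), then each grid point has load at most $d+1$.
\end{lemma}

\begin{proof}
Give $B_p$ weight $x_p$. Discard the boxes with no weight or no rows, and shrink each other box to the closed bounding box of its rows. On each axis, place the weight of a box at both of its endpoints. By (\ref{eq:leaf}) the total is at most $2^{k+1}$. A left-to-right sweep finds fewer than $2^{k+1}$ points such that each complementary open interval has weight at most $1$. Call these points and intervals \emph{zones}. There are at most $2^{k+2}$ zones per axis.

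Group together the boxes whose $2d$ corresponding endpoints lie in the same zones, and move the weight of each group to a member of largest gain. This does not decrease $\sum w_B\,g(B)$. Suppose a point lies outside a box but inside its replacement. Then on some axis it shares an open zone with an endpoint of that box. Hence each load grows by at most $d$.

At most $2^{2d(k+2)}$ boxes remain. Their endpoints divide each axis into at most $2^K$ points and open intervals, which we number in order.
\end{proof}

Any split on a new feature divides the rows in the same way as some split on the old feature. We may therefore work in the grid.

\subsection{Anchored rectangles}

In this subsection the rows lie in $\mathbb Z_{\ge0}\times\mathbb Z$. An \emph{anchored rectangle} has the form $B=[0,b_B]\times I_B$, contains a row, and has a gain $g(B)\ge0$. By shrinking it without changing its rows, we assume that its top, bottom and right sides each contain a row.

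\begin{lemma}\label{lem:indep}
Suppose that anchored rectangles have positive rational weights $w_B$ and that each row has load at most $\Delta$. Then some row-disjoint subfamily has total gain at least $\sum_B w_B\,g(B)/(6\Delta)$.
\end{lemma}

\begin{proof}
Give each rectangle three \emph{witnesses}: a topmost, a bottommost and a leftmost row in it. Let $B$ and $B'$ share a row, with $b_B\le b_{B'}$. If $I_{B'}$ contains an endpoint of $I_B$, then $B'$ contains the top or bottom witness of $B$. Otherwise $I_{B'}\subset I_B$, and $B$ contains the leftmost witness of $B'$.

Let $\nu$ be a common denominator of the weights, and take $\nu w_B$ copies of each $B$. A witness lies in at most $\nu\Delta$ copies. So among any $n$ copies, at most $6\nu\Delta n$ ordered pairs share a row, pairs of equal copies included. Thus every nonempty set of copies has a member that shares rows with at most $6\nu\Delta-1$ others. Greedy coloring partitions the copies into at most $6\nu\Delta$ row-disjoint classes. We take the class of largest gain.
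\end{proof}

It remains to resolve the chosen rectangles with a nearly balanced tree. For this we use the following lemma, which is proved in \ref{app:tiles}.

\begin{lemma}\label{lem:tiles}
Let $b\ge1$ disjoint rectangles in $\mathbb Z^2$, called blocks, be divided by vertical cuts into $a$ tiles in total. Let $\psi\ge1$ and $E=4a+4\psi b$, and let $J\ge8$ be even with $(2\psi)^{J/2}>E$. Then there is a tree of capacity $O(J^2E)$ in which the integer points of each leaf lie either in a single tile or outside all tiles.
\end{lemma}

Applied to single rectangles, this lemma has an overhead of $\log^2 n$ in capacity. The proof of Theorem \ref{thm:upper} can afford only a power of $\log n$ below one. We obtain this by grouping rectangles into blocks.

\begin{lemma}\label{lem:anchored}
Given $n\ge1$ row-disjoint anchored rectangles, some tree of capacity $O(n\sqrt{\log 4n})$ resolves a subfamily that has at least a quarter of their total gain.
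\end{lemma}

\begin{proof}
Take distinct members with $b_B\le b_{B'}$. As in the previous proof, $I_{B'}$ contains no endpoint of $I_B$. So the two intervals are disjoint, or $I_{B'}$ lies strictly inside $I_B$. In the second case all rows of $B'$ lie to the right of $b_B$. The intervals therefore form a forest under inclusion, and $b_B$ increases strictly from parent to child. Let $a_B$ be the right end of the parent of $B$, with $a_B=-1$ for a root. The rows of $B$ are exactly the rows in $(a_B,b_B]\times I_B$.

Let $n_B$ be the number of nodes in the subtree of $B$, and put $\ell=\log4n$. Divide the rectangles into four groups by the conditions
\[
\ell^{\,i/4}\le\log(2n_B)<\ell^{\,(i+1)/4},\qquad i=0,1,2,3.
\]
Keep the group $i$ of largest gain, and define $\psi\ge1$ by $\log(2\psi)=\ell^{\,i/4}$. Since $n_B$ decreases along the forest, the top nodes of the connected components of this group are pairwise incomparable. Their intervals are disjoint, and their subtree sizes sum to at most $n$.

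Fix a component, and let $n'$ be the subtree size of its top node. Each of its leaves has $n_B\ge\psi$, so it has at most $n'/\psi$ leaves. Partition it into chains, starting a chain at the top node and at each child of a node that has several children in the component. There are at most $2n'/\psi$ chains. To a chain $B_1,\dots,B_c$, listed downwards, associate the block $(a_{B_1},b_{B_c}]\times I_{B_1}$ with tiles $(a_{B_j},b_{B_j}]\times I_{B_1}$. The blocks are disjoint: two chains either have disjoint intervals, or one descends from the last node of the other and its block lies further right.

In Lemma \ref{lem:tiles} we have $E\le12n'$ and $\log(12n')<(3+\ell^{1/4})\log(2\psi)$. We can take $J=2\lceil3+\ell^{1/4}\rceil$, which gives capacity $O(n'\sqrt\ell)$. Below each leaf inside the tile of $B_j$, two more splits cut out $I_{B_j}$. The resulting tree resolves the component. Lemma \ref{lem:merge} merges the trees of all components along the second coordinate.
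\end{proof}

\subsection{Constructing the tree}\label{sec:construct}

Let $q\ge2$ be an integer and $m=\lceil K/\log q\rceil$. A \emph{canonical interval of level} $i\in\{0,\dots,m\}$ consists of the integers in $[aq^{m-i},(a+1)q^{m-i})$, for some integer $a$. We use two standard ways to partition an integer interval $I\subseteq[0,q^m)$.
\begin{itemize}
\item[(A)] The maximal canonical intervals inside $I$ partition it. There are at most $2q(m+1)$ of them.
\item[(B)] Take the first level at which $I$ is not inside one canonical interval, or level $m$ if $|I|=1$. The canonical intervals of this level cut $I$ into at most $q$ parts. Each part is a prefix or a suffix of its canonical interval, and a complete interval counts as a prefix.
\end{itemize}
In both cases we call the canonical interval the \emph{host} of the part.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Some path has gain at least $(\LP_k-\lambda)/2^k$, and a tree containing it resolves its box. By $(*)$, we may therefore assume that $k$ is large in terms of $d$. Apply Lemma \ref{lem:sparse} to a rational optimal solution and put $G=\sum_Bw_B\,g(B)$. We may assume $G>0$. Choose
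\[
q=\big\lfloor(2^hk^{1/4})^{1/d}\big\rfloor\ge2 .
\]
Then $m+1=O(\Gamma)$ and $m\ge k/q$.

Cut each box by rule (A) in its first $d-2$ coordinates and by rule (B) in coordinate $d-1$. Each piece inherits the weight of its box. Loads do not change, and the weighted gain remains at least $G$. The total weight of the pieces is at most
\[
W=2^kq\,\big(2q(m+1)\big)^{d-2}.
\]
The \emph{type} of a piece records the levels of its $d-1$ hosts, and whether it is a prefix or a suffix in coordinate $d-1$. There are $H=2(m+1)^{d-1}$ types.

Discard the pieces of gain less than $\gamma=G/(2W)$. A weighted gain of at least $G/2$ remains, so some type has weighted gain at least $G/(2H)$. Keep only this type. The \emph{prism} of a piece is the product of its hosts and the last axis. The prisms of one type are cells of a common grid, and are therefore equal or disjoint. Inside a prism, membership in a piece depends only on the last two coordinates. After a translation and possibly a reflection, the pieces there are anchored rectangles.

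Apply Lemma \ref{lem:indep} in each prism. We get row-disjoint pieces of total gain at least
\[
G'=\frac{G}{12(d+1)H}.
\]
If there are more than $\lceil G'/\gamma\rceil$ of them, keep only that many. Their gain is still at least $G'$, and their number $n$ satisfies
\[
n\le1+\frac WH\le1+\frac{2^{k+d}q^{d-1}}{m}\le1+\frac{2^{k+d}q^d}{k}=O\big(2^{k+h}k^{-3/4}\big).
\]
Also $n\le2^{dK}$, because each piece contains a row. Thus $\log4n=O(k)$.

For each prism that still has a piece, use $2(d-1)$ splits to cut away its exterior, and continue with the tree of Lemma \ref{lem:anchored}. Merge these trees by Lemma \ref{lem:merge} along coordinate $d-1$, then along coordinate $d-2$, and so on. Each round multiplies the total capacity by at most four. The final capacity is
\[
O(n\sqrt k)=O\big(2^{k+h}k^{-1/4}\big),
\]
which is at most $2^{k+h}$ for large $k$. The tree resolves row-disjoint pieces of total gain at least $G'/4$. Now $(*)$ and $H=O(\Gamma^{d-1})$ prove the theorem.
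\end{proof}

\section{Instances with a large gap}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For all integers $d\ge2$, $k\ge2$, $h\ge0$ and $2\le\tau\le k^d$, there is a data set with $d$ features and a target set of size $\tau$ such that
\[
\LP_k=1\qquad\text{and}\qquad\OPT_{k+h}\le\frac1\tau+O\big(\Gamma^{-(d-1)}\big).
\]
\end{theorem}

Taking $\tau=k^d$ and comparing with Theorem \ref{thm:upper} for $\lambda=0$, we find that the supremum of $\LP_k/\OPT_{k+h}$ is $\Theta(\Gamma^{d-1})$. For $h=0$ this is $\Theta((k/\log k)^{d-1})$. The choice $\lambda=1/\tau$ shows that the error term in Theorem \ref{thm:lower} has optimal order for each $\tau$, including $\tau=2$.

\subsection{From boxes to decision paths}

We first show that constraints (\ref{eq:leaf}) and (\ref{eq:agree}) can be met at a cost of $4d+1$ levels.

\begin{lemma}\label{lem:realize}
Let $k\ge4d+2$, and let $R_0$ be a data set in the grid $Y=\prod_f\{0,\dots,N_f-1\}$. Let boxes $B\subseteq Y$ have targets $t_B$ and weights $w_B\ge0$, with total weight $W\le2^{k-4d-1}$, such that each row has load $1$. Put
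\[
z=\frac1{|R_0|}\sum_Bw_B\,\big|\{r\in R_0:\ v^r\in B,\ t_r=t_B\}\big| .
\]
For each $\varepsilon>0$ there is a data set $R$, with the same features and target set, such that $\LP_k(R)\ge z$ and $\OPT_j(R)\le\OPT_j(R_0)+\varepsilon$ for all $j$. If every point of $Y$ has load $1$, then also $\LP^+_k(R)\ge z$.
\end{lemma}

\begin{proof}
Let $Y'=\prod_f(-1,N_f-1]$, and write each box as $\prod_f(a_f,b_f]\subseteq Y'$ with integers $a_f<b_f$. For each feature $f$ and integer $\mu\in[-k-2,N_f+k]$, add an auxiliary row with $v_f=\mu$ and all other features equal to $-1$. These rows lie outside $Y'$ and receive a common target. They put all the splits used below into $S$. Repeat the list $R_0$ until the auxiliary rows form a fraction at most $\varepsilon$ of the data. This gives the bound on $\OPT_j(R)$.

Fix a feasible tree of depth $k$ in which one path begins with the $2d$ splits $v_f\le-1$ and $v_f\le N_f-1$, and arrives at a node $j^*$ with region $Y'$. Each leaf that is not below $j^*$ uses its path in this tree, with weight $1$ and the auxiliary target. These paths cover the complement of $Y'$ exactly once.

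For a leaf $l$ below $j^*$, let $(x_p)_{p\in DP_l}$ be the distribution of the following random path. It begins with the $2d$ fixed splits. It then draws a box $B$ with probability $w_B/W$, takes the target $t_B$, and uses the splits
\[
v_1\le a_1,\quad v_1\le b_1,\quad\dots,\quad v_d\le a_d,\quad v_d\le b_d .
\]
To keep the splits distinct, a threshold $-1$ is replaced by $-2$, and $N_f-1$ by $N_f$. This changes nothing inside $Y'$.

There remain $k'=k-4d\ge2$ levels. On the $i$-th of them, the path uses either $v_1\le N_1+i$ or $v_1\le-2-i$. One of these two splits is \emph{open}, meaning that it directs all of $Y'$ towards $l$. The other is \emph{closed} and directs none of $Y'$ towards $l$. The choice is made, independently of $B$, by one of two rules.
\begin{itemize}
\item[(I)] With probability $1/2$ all $k'$ splits are open. Otherwise all are closed.
\item[(II)] With probability $1/2$ only the first split is open. Otherwise only the first is closed.
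\end{itemize}
Call $l$ \emph{useful} if its first $2d$ turns from $j^*$ are right, left, right, left, and so on. There are $2^{k'}$ useful leaves. They use rule (I) with probability $\pi=W/2^{k'-1}\le1$, and rule (II) otherwise. All other leaves use rule (II).

Under both rules, each of the two splits of a level has probability $1/2$. So from $j^*$ downwards, the distribution of the split at a node depends only on its level, and (\ref{eq:agree}) holds. A path through $j^*$ has an empty box unless its leaf is useful and all $k'$ splits are open. In that case its box is $B$. These paths give $B$ the total weight $2^{k'}(\pi/2)(w_B/W)=w_B$. Hence (\ref{eq:row}) holds, and the objective value is a convex combination of $z$ and $1$. Finally, a point of $Y'$ lies in the same boxes as the grid point obtained by rounding it up. This proves the last claim.
\end{proof}

\subsection{The labeled grid}\label{sec:grid}

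We describe the construction in a dimension $D\ge2$, since Section \ref{sec:cuts} needs it with $D=d-1$. It depends on integers $m\ge D$ and $\tau\ge2$ and on a number $\eta\in(0,1]$. Table \ref{tab:par} lists the derived parameters.

\begin{table}[ht]
\centering\footnotesize
\caption{Sets and parameters of the labeled grid}\label{tab:par}
\begin{tabular}{ll}
\hline
$s$ & a \emph{shape}: a vector of $D$ positive integers with sum $m$.\\
$M=\binom{m-1}{D-1}$ & number of shapes.\\
$P=2M\tau$ & period of the digit pattern.\\
$L=2PM^2$ & length, in cells, above which a box is called long.\\
$q$ & a multiple of $P$ that exceeds $q_0=2ML^{D^2+D}\eta^{-D}$.\\
$n=q^m$ & number of values per coordinate.\\
$X=\{0,\dots,n-1\}^D$ & the grid.\\
\hline
\end{tabular}
\end{table}

Volumes are measured as fractions of $|X|$, and side lengths as fractions of $n$. For $y\in X$, let $y_{f,1},\dots,y_{f,m}$ be the base-$q$ digits of $y_f$, most significant first. An \emph{$s$-cell} is obtained by fixing the first $s_f$ digits of $y_f$ for each $f$. It is a box with sides $q^{-s_f}$ and volume $1/n$.

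For a digit $\delta$, put $\alpha(\delta)=\delta\bmod2M$ and $\beta(\delta)=\lfloor\delta/(2M)\rfloor\bmod\tau$. Fix an arbitrary offset $c_s$ for each shape. A point $y$ is \emph{$s$-active} if
\[
\sum_f\alpha(y_{f,s_f})\equiv c_s\pmod{2M},
\]
and its \emph{$s$-label} is $\sum_f\beta(y_{f,s_f})\bmod\tau$. Both are constant on $s$-cells, so we can speak of active cells and their labels. Each shape has $n/(2M)$ active cells, which makes $n/2$ in total.

Let $X_s$ be the set of points that are active for $s$ and for no other shape. The \emph{label} of $y\in X_s$ is its $s$-label. Two different shapes read different digits in some coordinate, so for a uniformly random point their activity events are independent. Therefore
\begin{equation}\label{eq:quarter}
\vol\Big(\bigcup_sX_s\Big)\ge M\cdot\frac1{2M}\Big(1-\frac{M-1}{2M}\Big)\ge\frac14 .
\end{equation}
For $t\in\mathbb Z_\tau$, let $\phi_t(y)=\mathbf 1[y\text{ has label }t]-1/\tau$ on $\bigcup_sX_s$, and $\phi_t(y)=0$ elsewhere. The \emph{discrepancy} of a box $Q\subseteq X$ is
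\[
\disc(Q)=\frac1{|X|}\max_t\Big|\sum_{y\in Q}\phi_t(y)\Big| .
\]

\subsection{The accuracy of a tree}

A single leaf can match an active cell of any shape. We show that nearby leaves of a tree cannot match different shapes. The following lemma makes this precise. It uses differences of nested boxes, as do the balanced box decompositions of \cite{AMNSW}. We identify each node of a tree with its box in $X$.

\begin{lemma}\label{lem:containers}
For every tree on $X$ and every $V\in(0,1)$, there are at most $8D/V$ boxes, called containers, each of volume at most $2V$, such that every nonempty leaf of volume at most $V$ lies in a container.
\end{lemma}

\begin{proof}
Call a node \emph{heavy} if its volume exceeds $V$, and \emph{light} otherwise. It suffices to cover the light children of heavy nodes. Fewer than $1/V$ heavy nodes have no heavy child, because such nodes are disjoint. We take their children as containers.

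It follows that fewer than $1/V$ nodes have two heavy children. The nodes with exactly one heavy child thus form fewer than $2/V$ maximal paths. Cut these paths into sections, ending a section as soon as its light children have total volume above $V$. This total is then at most $2V$. All these light children are disjoint, so there are fewer than $3/V$ sections.

The light children of a section partition $Q\setminus Q'$, where $Q$ is its first node and $Q'$ is the heavy child of its last node. Take as containers the $2D$ parts of $Q$ that lie strictly below or strictly above $Q'$ in one coordinate. Each has volume at most $2V$. A box in $Q\setminus Q'$ is separated from $Q'$ in some coordinate, so it lies in one of them. In total we use at most $(6D+2)/V$ containers.
\end{proof}

\begin{proposition}\label{prop:disc}
For every tree on $X$, of any depth, and every set $\Lambda$ of its leaves,
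\[
\sum_{Q\in\Lambda}\disc(Q)\le\frac{33D}{M}+\frac{\eta\,|\Lambda|}{n}.
\]
\end{proposition}

\begin{proof}
Call a box $Q$ \emph{long} for $s$ if its side in some direction $f$ is at least $Lq^{-s_f}$, and \emph{short} for $s$ otherwise. We claim that a long box satisfies
\begin{equation}\label{eq:long}
\frac1{|X|}\Big|\sum_{y\in Q\cap X_s}\phi_t(y)\Big|\le\frac{\vol(Q)}{M^2},\qquad\vol(Q\cap X_s)\le\frac{2\vol(Q)}{M}.
\end{equation}
Divide each line in direction $f$ into \emph{periods}, on which $y_{f,1},\dots,y_{f,s_f-1}$ and $\lfloor y_{f,s_f}/P\rfloor$ are constant. A period has length $Pq^{-s_f}$. So complete periods cover all of $Q$ except a fraction of at most $2P/L=1/M^2$. On a period, $\alpha(y_{f,s_f})$, $\beta(y_{f,s_f})$ and the later digits of $y_f$ are independent and uniform. Membership in $X_s$ depends only on the $\alpha$-values of the digits. Hence $\phi_t$ sums to zero over the points of $X_s$ in a period. Moreover, exactly a fraction $1/(2M)$ of the period is $s$-active. This proves (\ref{eq:long}).

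Leaves of volume at most $\eta/n$ contribute at most $\eta|\Lambda|/n$ to the sum. For the other leaves, we bound the discrepancy separately on each $X_s$. By (\ref{eq:long}), the pairs $(Q,s)$ with $Q$ long for $s$ contribute at most $1/M$ in total. Say that a leaf $Q$ \emph{fits} $s$ if it is short for $s$ and has volume above $\eta/n$. It remains to show that
\begin{equation}\label{eq:fit}
\sum_{(Q,s):\ Q\text{ fits }s}\vol(Q\cap X_s)\le\frac{32D}{M}.
\end{equation}

Apply Lemma \ref{lem:containers} with $V=ML^D/n<1$. A short box has volume below $V/M$, so each fitting leaf lies in a container. If $Q$ fits $s$, its side in direction $f$ is at least $\eta L^{-D}q^{-s_f}$, as we see by dividing its volume by its other sides. Suppose that a container holds leaves, possibly equal, that fit shapes $s\ne s'$. Since $\sum_f\min(s_f,s'_f)\le m-1$, the container has volume at least $(\eta L^{-D})^Dq/n$. This exceeds $2V$ because $q>q_0$, a contradiction.

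Thus all fitting pairs in a container $C$ have the same shape $s$, and they contribute at most $\vol(C\cap X_s)$. This is at most $4V/M$, by (\ref{eq:long}) if $C$ is long for $s$, and by the volume bound if it is short. There are at most $8D/V$ containers, which gives (\ref{eq:fit}).
\end{proof}

\subsection{Choosing the parameters}\label{sec:param}

Let $D\le d$ and $\tau\le k^d$, and let $\kappa\ge k/(2d)$ be a real number. For a small constant $c=c(d)\le1/6$, put
\[
m=\Big\lfloor\frac{ck}{h+\log k}\Big\rfloor,\qquad\eta=\frac{2^{-h}}{\tau M^2},\qquad q=P\Big\lfloor\frac{2^{\kappa/m}}{P}\Big\rfloor .
\]
We use this choice only when $m\ge2d$. In that case $k\ge12d$, $m=\Theta(\Gamma)$ and $M=\Theta(\Gamma^{D-1})$.

Since $m\le k$ and $M,\tau\le k^d$, we have $\log(2q_0+2Pm)=O(h+\log k)$, with a constant independent of $c$. On the other hand, $\kappa/m\ge(h+\log k)/(2dc)$. So for small $c$ we have $2^{\kappa/m}\ge2q_0+2Pm$. It follows that $q>q_0$, as required, and that $q\ge(1-\frac1{2m})2^{\kappa/m}$. Hence
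\begin{equation}\label{eq:n}
2^{\kappa-1}\le n\le2^\kappa .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
If $m<2d$, then $\Gamma=O(1)$, and any data set with $|S|\ge k$ and a constant target suffices. Otherwise take $D=d$ and $\kappa=k-4d$. Let $R_0$ have one row at each point of $\bigcup_sX_s$, with its label as target.

Give each active cell weight $1$, and use its label as target. Each row lies in exactly one active cell, which predicts it correctly. The total weight is $n/2\le2^{k-4d-1}$. So Lemma \ref{lem:realize} applies with $z=1$, and we take $\varepsilon=1/M$.

By (\ref{eq:quarter}), the accuracy of a tree on $R_0$ is at most $1/\tau+4\sum_Q\disc(Q)$, where $Q$ runs over its leaves. A tree of depth $k+h$ has at most $2^{k+h}$ leaves. Proposition \ref{prop:disc} and (\ref{eq:n}) bound the sum by $(33d+2^{4d+1})/M$. Since $M=\Theta(\Gamma^{d-1})$, the theorem follows.
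\end{proof}

\section{Cuts from unlabeled rows}\label{sec:cuts}

The active cells above overlap at points that are not rows, so the cuts (\ref{eq:cuts}) exclude that LP solution. We now show that the cuts improve the worst case, but only by one or two features.

\begin{theorem}\label{thm:cuts}
\textup{(i)} Let $d\ge4$, let $k$ be sufficiently large in terms of $d$, and let $2\le\tau\le k^d$. There is a data set with $d$ features and $\tau$ classes such that
\[
\LP^+_k\ge\frac1\tau+\Omega\Big(\frac{\log k}{k}\Big),\qquad\OPT_k\le\frac1\tau+O\Big(\Big(\frac{\log k}{k}\Big)^{d-2}\Big).
\]
For $\tau=k^d$ this gives $\LP_k^+/\OPT_k=\Omega((k/\log k)^{d-3})$.

\textup{(ii)} Let $d\ge6$. For every data set with $d$ features, every $k\ge2$ and every $\lambda\in[0,1/|T|]$,
\[
\LP^+_k-\lambda\le O\big((k/\log k)^{d-2}\big)\,(\OPT_k-\lambda).
\]
\end{theorem}

\begin{proof}[Proof of (i)]
Use Sections \ref{sec:grid} and \ref{sec:param} with $D=d-1$, $h=0$ and $\kappa=(k-4d-2)/D$. By (\ref{eq:n}),
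\[
2^{k-5d-1}\le n^D\le2^{k-4d-2}.
\]
Choose the offsets $c_s$ independently and uniformly modulo $2M$, and put $\omega=3D^2m$. For fixed $\alpha$-values of the $Dm$ digits, at least $\omega$ shapes are active with probability at most $\binom M\omega(2M)^{-\omega}\le1/\omega!$. The number of choices of $\alpha$-values is $(2M)^{Dm}\le m^{D^2m}<\omega!$. We can therefore fix offsets for which each $y\in X$ lies in a number $a(y)<\omega$ of active cells.

Let $Z=n^{D-1}$, which is a multiple of $\tau$, and let $Y=X\times\{0,\dots,Z-1\}$. The data set $R_0$ has a row at each $(y,u)\in Y$ with $y\in\bigcup_sX_s$. Its target is the label of $y$ plus $u$, modulo $\tau$. We use two kinds of boxes.
\begin{itemize}
\item For each active cell $B$ and each $u$, the box $B\times\{u\}$ has weight $1/\omega$. Its target is the label of $B$ plus $u$.
\item For each $y\in X$, the box $\{y\}\times\{0,\dots,Z-1\}$ has weight $1-a(y)/\omega$ and an arbitrary target.
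\end{itemize}
Every point of $Y$ has load $1$, and the total weight is at most $2n^D\le2^{k-4d-1}$. Boxes of the first kind predict all their rows correctly. Boxes of the second kind predict a fraction $1/\tau$ of their rows correctly. Lemma \ref{lem:realize} with $\varepsilon=1/M$ gives
\[
\LP^+_k\ge\frac1\omega+\Big(1-\frac1\omega\Big)\frac1\tau\ge\frac1\tau+\frac1{2\omega}.
\]

Now take a tree of depth at most $k$. By (\ref{eq:quarter}), its accuracy on $R_0$ exceeds $1/\tau$ by at most four times
\[
\sum_{Q\times I}\frac1{|X|Z}\Big|\sum_{u\in I}\sum_{y\in Q}\phi_{t-u}(y)\Big|,
\]
where $Q\times I$ runs over the leaves and $t$ is the target of the leaf. The values $\phi_{t-u}(y)$ cancel over any $\tau$ consecutive values of $u$. So the leaves with $|I|\ge\tau M$ contribute at most $1/M$ in total. For fixed $u$, the tree induces a tree on $X$. Let $\Lambda_u$ be the set of its leaves that come from leaves with $u\in I$ and $|I|<\tau M$. Then $\sum_u|\Lambda_u|\le2^k\tau M$. By Proposition \ref{prop:disc}, the remaining contribution is at most
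\[
\frac1Z\sum_u\sum_{Q\in\Lambda_u}\disc(Q)\le\frac{33D}M+\frac{\eta\,2^k\tau M}{Zn}\le\frac{33D+2^{5d+1}}{M}.
\]
Finally, $\omega=\Theta(k/\log k)$ and $M=\Theta((k/\log k)^{d-2})$.
\end{proof}

For the second part we use a theorem of Kierstead and Trotter \cite{KT}. There is a deterministic algorithm that colors intervals as they arrive, gives intersecting intervals different colors, and uses at most $3\omega-2$ colors when no point lies in more than $\omega$ intervals. Related colorings of rectangles appear in \cite{CW}.

\begin{proof}[Proof of (ii)]
As in Section \ref{sec:construct}, assume that $k$ is large, apply Lemma \ref{lem:sparse}, and let $G>0$ be the weighted gain. Now every grid point has load at most $d+1$. Take $q=\lfloor k^{1/(4d)}\rfloor$, so that $m=\lceil K/\log q\rceil=\Theta(k/\log k)$.

Cut each box by rule (B) in its first $d-2$ coordinates. In coordinate $d-1$, cut it into $O(k)$ dyadic intervals, by rule (A) in base two. The total weight is at most some $W=O(2^kq^{d-2}k)$. The type of a piece now records its level, and whether it is a prefix or a suffix, in each of the first $d-2$ coordinates. There are $H=(2m+2)^{d-2}$ types. Discard the pieces of gain below $\gamma=G/(2W)$, and keep a type of weighted gain at least $G/(2H)$.

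A prism is now a product of $d-2$ hosts and the last two axes. In the first $d-2$ coordinates, all pieces of a prism contain the same corner of the product of hosts. Their projections on the last two coordinates are therefore rectangles with load at most $d+1$ at every integer point. Take $\nu w_B$ copies of each rectangle, where $\nu$ is a common denominator of the weights. Order the copies by decreasing width, breaking ties in a fixed way.

On each vertical integer line, run the Kierstead--Trotter algorithm on the intersections with the copies, in this order. The predecessors of a copy on such a line are the earlier copies whose dyadic interval contains its own. They do not depend on the line, so neither does its color. We obtain at most $3(d+1)\nu$ classes of disjoint rectangles. Taking the best class in each prism gives disjoint pieces of total gain at least $G'=G/(6(d+1)H)$. As before, we keep at most $\lceil G'/\gamma\rceil$ of them. Since $d-2\ge4$, their number is
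\[
n\le1+W/H=O\big(2^kk^{5/4}(\log k/k)^4\big).
\]

In each prism, apply Lemma \ref{lem:tiles} with $\psi=1$, one tile per rectangle, and $J=O(k)$. Below each leaf inside a tile, $2(d-2)$ more splits cut out the piece. Merging the prisms by Lemma \ref{lem:merge} gives a tree that resolves all kept pieces. Its capacity is $O(k^2n)=O(2^kk^{-3/4}\log^4k)$, which is at most $2^k$ for large $k$. The claim follows from $(*)$.
\end{proof}

\section{Discussion and conclusion}\label{sec:concl}

For a fixed number $d\ge2$ of features, the decision path relaxation has worst-case gap $\Theta((k/\log k)^{d-1})$. The upper bound does not use the agreement constraints (\ref{eq:agree}), and the lower bound satisfies them. So the order of the gap is determined by the row constraints and the number of leaves. No pricing method or rounding procedure can give a better order of guarantee relative to this LP bound.

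The results are asymptotic in $k$, and our constants grow quickly with $d$. They give no useful numerical bound at the depths $2$ to $4$ tested in \cite{Firat}. They also compare the LP with trees that may use all splits. If the splits are restricted by sampling, Theorem \ref{thm:upper} still applies to the LP solution, but the rounded tree need not respect the restriction.

With the unlabeled-row cuts we have not found the exact order. For $d\ge6$ the exponent lies between $d-3$ and $d-2$. For $d=2$ and $d=3$, our bounds do not decide whether the gap stays bounded as the depth grows.

\appendix

\section{Proof of Lemma \ref{lem:tiles}}\label{app:tiles}

\paragraph{Reduction to segments}
Enlarge each block by $1/2$ on all sides. The enlarged blocks have disjoint interiors. Take their $2b$ horizontal sides and the $a+b\le2a$ vertical segments that bound their tiles, and shorten each of these closed segments by $1/4$ at both ends. No vertical segment now meets a horizontal one. This is clear within one block, and a common point for two blocks would force their interiors to overlap.

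We construct a tree whose cut lines pass through segment endpoints, and in which no segment meets the interior of a leaf. This suffices. No cut line contains an integer point, the integer points of a leaf are connected by unit steps, and a unit step that leaves a tile crosses a segment.

\paragraph{The induction}
Give weight $1$ to each endpoint of a vertical segment, and weight $\psi$ to each endpoint of a horizontal segment. The total weight is at most $E$. A \emph{cell} is an open rectangle, possibly unbounded, and $e(C)$ is the weight inside the cell $C$. A segment \emph{spans} $C$ if it meets $C$ and has no endpoint in $C$. Let $\sigma(C)$ be the number of spanning segments. A tree \emph{clears} $C$ if no segment meets the interior of a leaf within $C$.

Put $A_i=J^2(1+7/J)^i$. At stage $i$ we cut vertically if $i$ is even and horizontally if $i$ is odd. We call a segment \emph{parallel} or \emph{perpendicular} with respect to this direction.

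\begin{quote}
\emph{Claim $i$.} Suppose that $e(C)<(2\psi)^{\lfloor i/2\rfloor}$ and that no perpendicular segment spans $C$. Then for each power of two $U\ge A_ie(C)+\sigma(C)+1$, some tree of capacity at most $U$ clears $C$.
\end{quote}

For $i=0$ we have $e(C)<1$, so $C$ contains no endpoint. A binary search among the spanning segments clears it.

Let $i\ge1$ and $A=A_{i-1}$. Let $\psi'\in\{1,\psi\}$ be the endpoint weight of the perpendicular segments. The spanning segments divide $C$ into at most $\sigma(C)+1$ open strips. Fix a strip $F$ and write $e=e(F)$. No parallel segment spans $F$ or a substrip of $F$, because it would then span $C$. No perpendicular segment spans $F$, because it would span $C$ or meet a parallel segment. So at most $e/\psi'$ perpendicular segments meet $F$.

If $e=0$, no segment meets $F$. We treat $F$ as a run with $c=u=1$, which adds $1$ to the sum in Lemma \ref{lem:merge}.

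Otherwise $e\ge1$. Put $z=\max(1,e/\psi')\le e$. Let $u$ be the least power of two with $u\ge Az/J+2z$, and put $\theta=(u-2z)/A$. Since $A\ge J^2$ and $J\ge8$,
\[
z/J\le\theta\le2z/J+2z/A\le z/2 .
\]
Sweep $F$ with a line in the cutting direction. Cut whenever the weight passed since the last cut, including the weight on the current line, exceeds $\theta$. This gives $c\le e/\theta+1$ open substrips $F'$, each with $e(F')\le\theta$.

Each $F'$ satisfies the hypothesis of Claim $i-1$. Its spanning segments have the direction of stage $i-1$, and
\[
e(F')\le\max\Big(\frac12,\frac{e}{2\psi'}\Big)<(2\psi)^{\lfloor(i-1)/2\rfloor},
\]
because $\psi'=\psi$ for even $i$. Moreover, $Ae(F')+\sigma(F')+1\le A\theta+2z=u$. So each substrip is cleared with capacity at most $u$. We treat the substrips as one run. It adds at most
\[
(c+1)u\le\Big(\frac e\theta+2\Big)u=Ae+\frac{2ze}{\theta}+2u\le Ae+2Je+\frac{4Ae}{J}+8e\le\Big(1+\frac7J\Big)Ae=A_ie
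\]
to the sum in Lemma \ref{lem:merge}. Over all strips, the sum is at most $A_ie(C)+\sigma(C)+1$. Lemma \ref{lem:merge} now proves Claim $i$.

Finally, apply Claim $J$ to the whole plane, which no segment spans and whose weight is at most $E<(2\psi)^{J/2}$. Since $A_J\le\exp(7)J^2$, we obtain a tree of capacity $O(J^2E)$. \qed

\end{document}
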